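\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tpr}{\widetilde{\mathrm{pr}}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kn}{\mathcal K_n}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{The studentized permutation test in group sequential designs with any number of looks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Critical values for a group sequential comparison of two means can be obtained by permuting the observations within stages. Xu, M\"utze, Konietschke and Friede justified this procedure for a fixed number of stages whose sizes grow proportionally. This paper removes both restrictions without adding a moment condition. Under the null hypothesis and finite variances, the permutation distribution of the whole sequence of studentized statistics approximates its sampling distribution. The error bound does not depend on the number of looks, the stage sizes, the boundaries or the length of the trial. In particular, the data may be analysed after every pair of patients, indefinitely. The same uniformity is proved for the Type I error rate and the local power of the $\alpha$-spending permutation test, whose boundaries depend on the data. The results rest on a strong approximation by Brownian motion. Examples show that finite variance is necessary for this approximation and that its exponent is essentially optimal.
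\end{abstract}

\section{Introduction}

Interim analyses allow a clinical trial to end once the evidence is sufficient. Their critical values are usually taken from a multivariate normal approximation (Jennison and Turnbull, 1999). The $\alpha$-spending approach of Lan and DeMets (1983) leaves the number of analyses open, and in practice the data may be inspected after every small cohort. Some experiments do not even have a maximum sample size. A limit theorem for a fixed number of large stages says little about such designs.

Permutation methods offer an alternative calibration that is exact when the two arms have the same distribution; see Proschan et al.\ (2006, Section 8.2) and Plamadeala and Rosenberger (2012). If only the means agree, the statistic has to be studentized, as Janssen (1997) and Chung and Romano (2013) showed for a single analysis. Xu et al.\ (2024) combined studentization with stage-wise permutation. They proved that the permutation distribution has the canonical normal limit, and deduced that the test is asymptotically exact. They assume finite variances, a constant allocation ratio, a fixed number of stages and proportionally growing sample sizes, and they give no error bound.

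More is known when the boundaries are deterministic. Waudby-Smith et al.\ (2024) treat particular boundaries on an infinite horizon. Mathis and Waudby-Smith (2026), working with moments of order larger than two, show that normal-theory tests with Wang--Tsiatis boundaries are valid uniformly in the number of looks. With exactly two moments, long horizons are delicate. Einmahl (1989) proved that the Darling--Erd\H{o}s theorem, which concerns a constant boundary, can then fail for standardized sums. It is restored by truncated variances (Einmahl, 1989; Dierickx and Einmahl, 2018) or by self-normalization (Cs\"org\H{o} et al., 2003). None of these results concerns permutation distributions or boundaries computed from them.

In this paper, we keep the statistic, the permutation scheme and the moment assumption of Xu et al.\ (2024), and prove bounds that hold for every design with a constant allocation ratio. Two difficulties arise. First, on an unlimited horizon the approximation must be more accurate when the statistic is large. We borrow from Einmahl (1989) the idea that large observations and large sums rarely occur together, and turn it into a weighted coupling valid at all looks. Second, with many looks the permutation critical values cannot be handled one at a time, and they depend on the path that is being tested. We therefore enclose the rejection event between two events defined by deterministic boundaries.

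Section 2 fixes the notation and Section 3 states the results. Section 4 gives examples on the role of the assumptions, and Section 5 discusses what remains open. The supplementary material contains the proofs.

\section{Classical group sequential designs}

Let $K\in\{1,2,\ldots,\infty\}$ be the number of stages. Stage $k$ adds $m_k\geq1$ treated and $n_k\geq1$ control observations, where
\begin{equation}\label{gamma}
m_k/n_k=\gamma\quad\mbox{for all }k.
\end{equation}
The stage sizes are non-random and otherwise arbitrary. Put $p=\gamma/(1+\gamma)$, $q=1-p$, $N_k=m_k+n_k$ and $t_k=N_1+\cdots+N_k$.

The observations $X_1,X_2,\ldots\sim F_1$ and $Y_1,Y_2,\ldots\sim F_2$ are independent, with means $\mu_1,\mu_2$ and variances $\sigma_1^2,\sigma_2^2$. We assume $0<\sigma^2=p\sigma_1^2+q\sigma_2^2<\infty$ and write $\Delta=\mu_1-\mu_2$. The hypothesis $H_0:\Delta=0$ is tested against $H_1:\Delta>0$ with the Welch statistics
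\begin{equation}\label{S}
S_k=\frac{(pqt_k)^{1/2}(\widehat\mu_{1,k}-\widehat\mu_{2,k})}{(q\widehat\sigma_{1,k}^2+p\widehat\sigma_{2,k}^2)^{1/2}}.
\end{equation}
The sample means and unbiased sample variances use the first $k$ stages, and $S_k=0$ when the ratio is undefined. The information at stage $k$ is $\mathcal I_k=pqt_k/(q\sigma_1^2+p\sigma_2^2)$.

The canonical normal model is $G_k=B(t_k)/t_k^{1/2}$ for a standard Brownian motion $B$, so that $\mathrm{cov}(G_k,G_l)=(\mathcal I_k/\mathcal I_l)^{1/2}$ for $k\leq l$. A spending plan is a prespecified sequence $\pi_k\geq0$ with $\sum_k\pi_k=\alpha\leq1/2$. The classical critical values solve
\[
\pr(G_1<c_1,\ldots,G_{k-1}<c_{k-1},\,G_k\geq c_k)=\pi_k,
\]
with $c_k=\infty$ if $\pi_k=0$. The classical test $\varphi$ equals one if $S_k\geq c_k$ for some $k$, and zero otherwise.

\section{The studentized permutation test}

Let $\tau_k$ be independent uniform permutations of the $N_k$ observations of stage $k$, independent of the data. Write $S_k^\tau$ for the statistic (\ref{S}) of the permuted sample, and $\tpr$ for conditional probability given the data.

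The permutation distribution is discrete, so we break ties with independent uniform variables $U_k$. A sequence $(x_k)$ \emph{crosses} at $k$ if $x_k>c_k^\tau$, or if $x_k=c_k^\tau$ and $U_k\leq\varrho_k$. The values $c_k^\tau$ and $\varrho_k\in[0,1]$ are chosen recursively, with $c_k^\tau$ as large as possible, so that
\begin{equation}\label{ctau}
\tpr(S^\tau\mbox{ first crosses at }k)=\pi_k .
\end{equation}
They depend only on the first $k$ stages. The permutation test $\varphi^\tau$ equals one if the observed sequence $S$ crosses at some stage. By the usual invariance argument, $E(\varphi^\tau)=\alpha$ when $F_1=F_2$.

Let $\xi$ be distributed as $(X_1-\mu_1)/\sigma$ with probability $p$ and as $(Y_1-\mu_2)/\sigma$ with probability $q$. For an integer $2\leq n\leq\sup_kt_k$, define $\Kn=\{k:t_k\geq n\}$ and
\[
L_n=E\{\xi^2\min(1,|\xi|/n^{1/2})\},\qquad
\Lambda_n=L_n+\kappa\sum_k\frac1{\max(t_k,n)},\qquad
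\kappa=\frac{pq\Delta^2}{\sigma^2+pq\Delta^2}.
\]
Since $E(\xi^2)=1$, dominated convergence gives $L_n\to0$. Also $L_n\leq n^{-1/2}E|\xi|^3$. Under $H_0$ we have $\Lambda_n=L_n$, which involves neither $K$ nor the stage sizes. Finally, let $\psi(x)=x+x|x|/2$. Because $\psi'(x)=1+|x|$, closeness on the $\psi$-scale is stronger than ordinary closeness.

\begin{theorem}\label{thm1}
For every $\nu>3$ there is a constant $C$, depending only on $\gamma$ and $\nu$, such that the following holds for all designs satisfying (\ref{gamma}) and all $n$.

(i). On an extension of the probability space there is a Brownian motion $B$, independent of the data, such that
\begin{equation}\label{coupling}
\pr\Big\{\sup_{k\in\Kn}|\psi(S_k^\tau)-\psi(G_k)|>\eta\Big\}\leq C\Lambda_n\eta^{-\nu},\qquad0<\eta\leq1.
\end{equation}
If $K=\infty$ and $\Lambda_n\leq1/C$, then also $\psi(S_k^\tau)-\psi(G_k)\to0$ almost surely.

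(ii). With the supremum taken over all sequences of intervals $\mathcal C_k\subset\mathbb R$,
\[
E\sup\big|\tpr(S_k^\tau\in\mathcal C_k\mbox{ for all }k\in\Kn)-\pr(G_k\in\mathcal C_k\mbox{ for all }k\in\Kn)\big|\leq C\Lambda_n^{1/(\nu+1)}.
\]

(iii). Under $H_0$, part (i) holds for $S$ with a Brownian motion that depends on the data, and part (ii) holds for the unconditional distribution of $S$.
\end{theorem}

Taking $n=t_1$ gives $\Lambda_n\leq L_n+K/n$ under any alternative. Hence part (ii) contains Theorem 1 of Xu et al.\ (2024), and extends it to $K=o(t_1)$. Under $H_0$ no condition on $K$ remains. The intervals may describe one-sided, two-sided or futility boundaries of any shape.

Theorem \ref{thm1} does not by itself determine the level of $\varphi^\tau$, because $S$ and $(c_k^\tau)$ are dependent. The next theorem deals with this.

\begin{theorem}\label{thm2}
Suppose that (\ref{gamma}) holds and that
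\begin{equation}\label{early}
\sum_{k:\,t_k<n}\pi_k\leq4^{-n}.
\end{equation}

(i). If $|\Delta|\mathcal I_k^{1/2}\leq M$ for all $k$, then
\[
\big|E(\varphi^\tau)-\pr(G_k+\Delta\mathcal I_k^{1/2}\geq c_k\mbox{ for some }k)\big|\leq CL_n^{1/30},
\]
where $C$ depends only on $\gamma$ and $M$. In particular, under $H_0$ and for any $K\leq\infty$,
\[
|E(\varphi^\tau)-\alpha|\leq CL_n^{1/30}.
\]

(ii). If, in addition to the condition in (i), $\pi_k=0$ whenever $t_k<n$, then $E|\varphi^\tau-\varphi|\leq CL_n^{1/30}$.

(iii). For fixed $\alpha>0$ and fixed $F_1,F_2$ with $\Delta>0$, we have $E(\varphi^\tau)\to1$ as $n\to\infty$, uniformly over the designs and spending plans satisfying (\ref{gamma}) and (\ref{early}).
\end{theorem}

Applied to the first $k$ stages, part (i) shows that the error spent by each look $k\in\Kn$ is within $CL_n^{1/30}$ of the planned amount. Condition (\ref{early}) also allows monitoring from the very first patients.

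\begin{corollary}\label{cor}
Let $f$ be non-decreasing on $[0,1]$ with $f(0)=f(0+)=0$ and $f(1)=\alpha$. For a design of total size $t_K=N$, put $t_0=0$ and $\pi_k=f(t_k/N)-f(t_{k-1}/N)$. Under $H_0$, $E(\varphi^\tau)\to\alpha$ as $N\to\infty$, uniformly over all designs of total size $N$ that satisfy (\ref{gamma}).
\end{corollary}

Indeed, for each fixed $n$, condition (\ref{early}) holds as soon as $f(n/N)\leq4^{-n}$. The corollary covers the Pocock and O'Brien--Fleming spending functions. Only the total sample size has to be large.

\section{Examples}

The paired design $m_k=n_k=1$ shows that Theorem \ref{thm1}(i) leaves little room for improvement.

\begin{proposition}\label{prop}
Consider the paired design.

(i). If $K=\infty$ and $E(X_1^2+Y_1^2)=\infty$, there is no Brownian motion with $S_k^\tau-G_k\to0$ almost surely.

(ii). For $\nu<3$, no constant $C$ makes (\ref{coupling}) true for all distributions, even when $F_1=F_2$.
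\end{proposition}

The term containing $\kappa$ cannot be deleted from $\Lambda_n$. In the paired design, the numerator of $S_k^\tau$ is a sum of the differences $X_l-Y_l$ with random signs. The central limit theorem and the law of large numbers give a normal limit with variance $(2\sigma^2+\Delta^2)/(2\sigma^2+\Delta^2/2)=1+\kappa$. With small stages, therefore, the limit does depend on the alternative. Theorem \ref{thm2}(iii) shows that the test is consistent nevertheless.

Studentization matters even if the variances are known. With the true variances in (\ref{S}), the paired design gives the standardized partial sums of $X_l-Y_l$. Theorem \ref{thm1}(iii) for these sums would imply the Darling--Erd\H{o}s theorem. By Einmahl (1989), that theorem holds only if
\[
E\{(X_1-Y_1)^2;\,|X_1-Y_1|\geq x\}=o(1/\log\log x),
\]
which does not follow from finite variance.

\section{Concluding remarks}

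The stage-wise studentized permutation test remains valid however often and however long the data are monitored, under the moment assumption already used for a single analysis.

Several limitations should be noted. The constants have not been evaluated, and we do not claim that the exponents in Theorem \ref{thm1}(ii) and Theorem \ref{thm2} are optimal. The bounds thus establish uniformity but are not numerical guarantees for small trials; simulations for up to five stages are reported by Xu et al.\ (2024). Theorem \ref{thm2} uses the full permutation distribution and a prespecified spending plan. Under (\ref{gamma}) the true information fraction $\mathcal I_k/\mathcal I_K=t_k/t_K$ is known, but spending by estimated information is not covered. Allocation ratios that change between stages also remain to be studied.

\bigskip
\begin{center}\textbf{\large Supplementary Material}\end{center}

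\section{The proofs}

Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $\gamma$, $\nu$ and, where these occur, $r$ and $M$. We write $\|\cdot\|_r$ for the $L^r$ norm, with $r\geq2$.

We use two known inequalities for independent centred variables $x_l$ with $V=\sum E(x_l^2)$. The inequalities of Rosenthal and Doob give
\begin{equation}\label{ros}
\Big\|\max_m\Big|\sum_{l\leq m}x_l\Big|\Big\|_r\leq CV^{1/2}+C\Big(\sum E|x_l|^r\Big)^{1/r}.
\end{equation}
If $|x_l|\leq\lambda$, the last term may be replaced by $C\lambda$. Next, if $V>0$ and a standard normal $\zeta$ is coupled to $\sum x_l$ by the quantile transformation, then
\begin{equation}\label{bob}
E\Big|\sum x_l-V^{1/2}\zeta\Big|^r\leq CV^{-1}\sum E|x_l|^{r+2}.
\end{equation}
This is due to Rio (2009) for $r=2$ and to Bobkov (2018) for general $r$.

The first lemma is a weighted form of the Gaussian perimeter argument of Nazarov (2003).

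\begin{lemma}\label{anti}
Let $(Z_k)$ be countably many jointly normal $N(0,1)$ variables, and let $y_k\in(-\infty,\infty]$. For $\eta>0$,
\[
\pr\{\psi(Z_k)\geq y_k-\eta\mbox{ for some }k\}-\pr\{\psi(Z_k)\geq y_k\mbox{ for some }k\}\leq\eta .
\]
\end{lemma}

\pf{Lemma \ref{anti}}
By monotone convergence, assume that there are finitely many indices and that all $y_k$ are finite. Write $Z_k=\langle\theta_k,Z\rangle$ with unit vectors $\theta_k$ and a standard normal vector $Z$. Among equal vectors keep only one with the smallest $y_k$, so that the $\theta_k$ are distinct.

Fix $s$ and put $x_k=\psi^{-1}(y_k+s)$ and $\mathcal P=\{z:\langle\theta_k,z\rangle\leq x_k\mbox{ for all }k\}$. The vector $Z^{(k)}=Z-(Z_k-x_k)\theta_k$ is independent of $Z_k$. The density of $\max_k\{\psi(Z_k)-y_k\}$ at $s$ is therefore at most
\[
\sum_k\frac{\Phi'(x_k)}{1+|x_k|}\,\pr(Z^{(k)}\in\mathcal P)\leq\sum_k\pr(Z_k>x_k,\ Z^{(k)}\in\mathcal P).
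\]
Here we used the bound $1-\Phi(x)\geq\Phi'(x)/(1+|x|)$ for the normal distribution function $\Phi$. On the $k$th event on the right, $Z^{(k)}$ is the point of $\mathcal P$ nearest to $Z$, and $Z-Z^{(k)}$ is a positive multiple of $\theta_k$. These events are thus disjoint, and the density is at most one.
\done

\subsection{Windows, cells and trimming}

Theorem \ref{thm1} is trivial unless $\Lambda_n\leq c_0$ for a small constant $c_0$, which we now assume. Since $E(\xi^2;|\xi|\geq1/2)\geq3/4$, we have $L_n\geq3/(8n^{1/2})$. In particular, $n$ is large.

A stage $k\in\Kn$ belongs to \emph{window} $j$ if $4^{j-1}<t_k\leq4^j$. Let $j_0$ be the window of $\min\Kn$, and assign all earlier stages to this window too. Window indices $i,j$ are always at least $j_0$. With $K_j$ the number of stages in window $j$, define
\[
\eps_j=n^{-1/2}2^{j_0-j}+E\Big\{\xi^2\min\Big(\frac{|\xi|}{2^j},\frac{2^j}{|\xi|}\Big)\Big\}+\kappa\sum_i2^{-|i-j|}4^{-i}K_i .
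\]
We have $2^{j_0}\geq n^{1/2}$ and $\sum_j\min(x2^{-j},2^j/x)\leq4\min(1,x2^{-j_0})$ for $x>0$. Consequently
\begin{equation}\label{eps}
\eps_j\geq2^{-j},\qquad\eps_i\leq2^{|i-j|}\eps_j,\qquad\sum_j\eps_j\leq10\Lambda_n .
\end{equation}
Put $\delta_j=\eps_j^{1/3}$, $\rho_j=\eps_j^{1/\nu}\geq\delta_j$ and $\lambda_j=2^j\delta_j$. By (\ref{eps}), $\lambda_j\delta_j\geq1$, and $\lambda_i\leq2^{-2(j-i)/3}\lambda_j$ for $i\leq j$. Pointwise comparison with the integrand in the second term of $\eps_j$ gives
\begin{equation}\label{mom}
\begin{gathered}
E(|\xi|;|\xi|>\lambda_j)\leq2^{-j}\delta_j,\qquad\pr(|\xi|>\lambda_j)\leq4^{-j},\qquad E(\xi^4;|\xi|\leq\lambda_j)\leq\lambda_j^2\delta_j^2,\\
E(\xi^2;y<|\xi|\leq2^j)\leq2^j\eps_j/y,\qquad4^jE\min(1,|\xi|/2^j)^3\leq\eps_j .
\end{gathered}
\end{equation}

The stages $k\in\Kn$ of window $j$ with a common value of $\lceil t_k/\lambda_j^2\rceil$ form a \emph{cell}. Stages outside $\Kn$ join the first cell. Cells are ordered by time. A cell $I$ contains $N_I$ observations and ends at $t_I=\max_{k\in I}t_k$. Window $j$ has at most $2\delta_j^{-2}$ cells, and $t_I-t_k<\lambda_j^2$ for $k\in I\cap\Kn$. This holds even if the first stage of $I$ is very large.

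The \emph{error} $e$ of an observation is its deviation from the mean of its arm, divided by $\sigma$. For an observation in window $j$, set $e'=e$ if $|e|\leq\lambda_j$. Otherwise draw $e'$ independently from the law of $e$ given $|e|\leq\lambda_j$. Put $\bar e=e'-E(e')$ and $e''=|e|\,\mathbb I\{|e|>\lambda_j\}$. The conditional law of $e'$ given $e''$ does not depend on $e''$. Hence the family of all $\bar e$ is independent of the sequence
\[
\beta_j=2^{-j}\sum e'',
\]
where the sum runs over the at most $4^j$ observations in windows up to $j$.

The law of each $e$ has a bounded density with respect to that of $\xi$. So (\ref{mom}) gives $|E(e')|\leq C2^{-j}\delta_j$ in window $j$. Summing over windows up to $j$, we get
\begin{equation}\label{beta}
\sum|e-\bar e|\leq C2^j(\beta_j+\delta_j),\qquad E(\beta_j)\leq C\delta_j,\qquad E\min(1,\beta_j)^3\leq C\eps_j .
\end{equation}
For the last bound, apply $E(\sum x_l)^3\leq C\sum E(x_l^3)+C\{\sum E(x_l)\}^3$ to the independent non-negative variables $\min(1,2^{-j}e'')$.

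Let $v_{a,j}$ be the variance of an error in arm $a$ given $|e|\leq\lambda_j$, and let $v_{a,\infty}=\sigma_a^2/\sigma^2$. Then $v_{a,j}$ is within $C4^{-j}$ of $E(e^2;|e|\leq\lambda_j)$. By (\ref{mom}), $|v_{a,j+1}-v_{a,j}|\leq C\delta_j^2$. Also $E(\xi^2;|\xi|>\lambda_j)\leq\delta_j^2+L_n$. Therefore
\begin{equation}\label{v}
|v_{a,i}-v_{a,j}|\leq C2^{(j-i)/3}\delta_j\quad(i\leq j),\qquad|v_{a,j}-v_{a,\infty}|\leq C\Lambda_n^{2/3}.
\end{equation}

\subsection{The strong approximation}

Number the positions $l$ in the sample stage by stage. Let $\iota_l=1$ for treatment positions and $\iota_l=0$ for control positions. We treat two cases together.

\begin{itemize}
\item[(O)] The observed errors: $z_l=e_l$ and $\omega_j^2=qv_{1,j}+pv_{2,j}$.
\item[(P)] The permuted sample: $(z_l)$ is obtained by applying the permutations $\tau_k$ to the standardized observations
\[
(\iota_l-p)\Delta(\sigma^2+pq\Delta^2)^{-1/2}+(1-\kappa)^{1/2}e_l,
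\]
and $\omega_j^2=\kappa+(1-\kappa)(pv_{1,j}+qv_{2,j})$.
\end{itemize}

By (\ref{v}), $c\leq\omega_j\leq C$ in both cases, including $j=\infty$. Let $S_k^*$ be the statistic (\ref{S}) computed from $z$, and let $D_k$ be its squared denominator. Then
\[
t_k^{1/2}S_k^*=W_k/D_k^{1/2},\qquad W_k=(pq)^{-1/2}\sum_{l\leq t_k}(\iota_l-p)z_l .
\]
In case (P), $S^*=S^\tau$. In case (O), $S^*=S$ under $H_0$. A bar indicates that $e$ has been replaced by $\bar e$. Let $\mathcal D$ be the $\sigma$-field generated by all $e$ and $\bar e$.

\begin{lemma}\label{couple}
Put $b_j=C_1(\rho_j+\beta_j)$ for a sufficiently large constant $C_1$. In either case there are a Brownian motion $B$, independent of $(\beta_j)$, and events $\mathcal E_j$ with $\pr(\mathcal E_j^c)\leq C\eps_j^5$ that have the following properties. Let $I$ be a cell of window $j$ and let $k\in I\cap\Kn$. On $\mathcal E_j$ we have $|B(t_k)-B(t_I)|\leq2^j\rho_j$. On $\mathcal E_j\cap\{b_j\leq1/2\}$ we have
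\begin{equation}\label{local}
|t_k^{1/2}S_k^*-B(t_I)|\leq b_j\{2^j+|B(t_I)|\},\qquad|\omega_jD_k^{-1/2}-1|\leq b_j .
\end{equation}
In case (P), $B$ is independent of $\mathcal D$. Moreover, given $\mathcal D$, the pairs formed by $(\tau_k)_{k\in I}$ and the increment of $B$ over $I$ are independent across cells.
\end{lemma}

\pf{Lemma \ref{couple}}
First, we reduce to independent summands by the familiar device of a second randomization within blocks. Write $p=p_1/p_0$ in lowest terms. By (\ref{gamma}), each stage splits into blocks $A$ of $p_0$ positions, of which $p_1$ are treatment positions. In case (P), generate $\tau_k$ as a uniform permutation $\tau_k'$ of the stage followed by independent uniform permutations within its blocks. Let $\mathcal G$ be generated by $\mathcal D$ and $\tau'=(\tau_k')$. In case (O), let $\mathcal G$ be trivial.

Given the permutations, the $\bar z_l$ are independent. In window $j$ they satisfy $|\bar z_l|\leq C\lambda_j$, and their conditional second and fourth moments are at most $C$ and $C\lambda_j^2\delta_j^2$. Given $\mathcal G$, the block sums
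\[
w_A=(pq)^{-1/2}\sum_{l\in A}(\iota_l-p)\bar z_l
\]
are independent and centred. For a set $I$ of stages in window $j$, with $N_I$ observations, let $w_I$ be the sum of its $w_A$ and let $V_I=\var(w_I\mid\mathcal G)$. We claim that
\begin{equation}\label{V}
\begin{gathered}
0\leq E(V_I)-\omega_j^2N_I\leq2\kappa\,\#I,\\
\var(V_I)\leq CN_I\lambda_j^2\delta_j^2,\qquad\|V_I-E(V_I)\|_r\leq C\lambda_j^2 .
\end{gathered}
\end{equation}
In case (O), $V_I=\omega_j^2N_I$ and there is nothing to prove. In case (P), the contribution of stage $k$ has variance, given $\mathcal D$, equal to $N_k$ times the sample variance of its values $\bar z_l$. The expectation of this quantity is $N_k\{\omega_j^2+\kappa/(N_k-1)\}$, which gives the first line.

For the second line, note that $V_I$ is $p_0$ times the sum of the sample variances of the blocks. Given $\tau'$, these are independent and bounded by $C\lambda_j^2$, with second moments at most $C\lambda_j^2\delta_j^2$. As $N_I\leq4^j$, (\ref{ros}) yields both bounds for $V_I-E(V_I\mid\tau')$. The function $E(V_I\mid\tau')$ changes by at most $C$ under a transposition. Revealing the entries of $\tau'$ one at a time therefore gives a martingale with $N_I$ bounded increments. By Azuma's inequality, $\|E(V_I\mid\tau')-E(V_I)\|_r\leq CN_I^{1/2}$. Since $\lambda_j\delta_j\geq1$, this proves (\ref{V}).

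Second, we construct $B$. For each cell $I$, let $\zeta_I$ be the normal quantile transform of $w_I$ under its conditional law given $\mathcal G$, with atoms resolved by an independent uniform variable. Given $\mathcal G$, the $\zeta_I$ are independent standard normal variables. Each depends only on variables attached to its own cell. Set $B(t_I)=\sum_{I'\leq I}N_{I'}^{1/2}\zeta_{I'}$. Complete $B$ by independent Brownian bridges and, if $K<\infty$, an independent continuation. This gives all the asserted independence properties; in case (O), recall that the $\bar e$ are independent of $(\beta_j)$.

The differences $x_I=w_I-\{E(V_I)\}^{1/2}\zeta_I$ are independent and centred. They satisfy
\begin{equation}\label{xI}
\|x_I\|_r\leq C\lambda_j,\qquad E(x_I^2)\leq C\lambda_j^2\delta_j^2 .
\end{equation}
The first bound follows from (\ref{bob}), applied given $\mathcal G$, together with (\ref{V}) and $|x^{1/2}-y^{1/2}|\leq|x-y|^{1/2}$. For the second, $E\{(w_I-V_I^{1/2}\zeta_I)^2\mid\mathcal G\}$ is at most $CV_I^{-1}\sum_AE(w_A^4\mid\mathcal G)$, and also at most $4V_I$. Use the former when $V_I\geq E(V_I)/2$, and otherwise use the latter with Chebyshev's inequality. Since also $(x^{1/2}-y^{1/2})^2\leq(x-y)^2/y$, we obtain
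\[
E(x_I^2)\leq C\Big\{\sum_AE(w_A^4)+\var(V_I)\Big\}\Big/E(V_I)\leq C\lambda_j^2\delta_j^2 .
\]

Third, we approximate the numerator. Maxima now run over the cells $I$ of window $j$ and over $k\in I\cap\Kn$. Applying (\ref{ros}) and (\ref{xI}) in each window gives
\[
\Big\|\max\Big|\sum_{I'\leq I}x_{I'}\Big|\Big\|_r\leq C\sum_{i\leq j}2^i\delta_i^{1-2/r}\leq C2^j\delta_j^{1-2/r}.
\]
The remaining part of $\sum_{I'\leq I}w_{I'}-\omega_jB(t_I)$ is the Gaussian sum
\[
\sum_{I'\leq I}\big[\{E(V_{I'})\}^{1/2}-\omega_jN_{I'}^{1/2}\big]\zeta_{I'}.
\]
By (\ref{v}), (\ref{V}) and $\kappa K_i\leq4^i\eps_i\leq\lambda_i^2$, its variance is at most
\[
C\sum_{i\leq j}(\kappa K_i+4^i|\omega_i-\omega_j|^2)\leq C\lambda_j^2 .
\]
Its maximum thus has norm at most $C\lambda_j$.

Within a cell, fewer than $\lambda_j^2$ observations follow the first stage that lies in $\Kn$. By (\ref{V}), the conditional variance of their contribution has norm at most $C\lambda_j^2$. So (\ref{ros}), applied given $\mathcal G$, bounds the norm of the oscillation of $\bar W_k$ over $I\cap\Kn$ by $C\lambda_j$. The same bound holds for $B(t_k)$. Taking the maximum over cells costs a factor $C\delta_j^{-2/r}$. Altogether,
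\begin{equation}\label{num}
\big\|\max\{|\bar W_k-\omega_jB(t_I)|+|B(t_k)-B(t_I)|\}\big\|_r\leq C2^j\delta_j^{1-2/r}.
\end{equation}

Fourth, we approximate the denominator. For $m=1,2$, the sums of $\bar z_l^m$ over the treatment arm satisfy
\[
\Big\|\max\Big|\sum_{l\leq t_k}\iota_l\{\bar z_l^m-E(\bar z_l^m)\}\Big|\Big\|_r\leq C2^j\lambda_j^{m-1},
\]
and likewise for the control arm. In case (O), this is (\ref{ros}). In case (P), write
\[
\sum\iota_l\bar z_l^m=p\sum\bar z_l^m+\sum(\iota_l-p)\bar z_l^m .
\]
The first sum is unchanged by the permutations, so (\ref{ros}) applies directly. In particular, $\|\sum\bar z_l^2\|_r\leq C4^j$. Given $\mathcal G$, the second sum has independent centred block terms bounded by $C\lambda_j^m$, with total variance at most $C\lambda_j^{2m-2}\sum\bar z_l^2$. So (\ref{ros}) applies again.

All $\bar z_l$ have mean zero. The second sample moments of the two arms, weighted by $q$ and $p$, have as expectation the average of $\omega_i^2$ over the first $t_k$ observations, where $i$ is the window of the observation. By (\ref{v}), this average differs from $\omega_j^2$ by at most $C\sum_{i\leq j}4^{i-j}2^{(j-i)/3}\delta_j\leq C\delta_j$. The squared sample means and the bias corrections contribute at most $C4^{-j}$ in norm. Hence
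\begin{equation}\label{den}
\|\max|\bar D_k-\omega_j^2|\|_r\leq C\delta_j .
\end{equation}

Finally, let $\mathcal E_j$ be the event that the maxima in (\ref{num}) and (\ref{den}) are at most $2^j\rho_j$ and $\rho_j$, respectively. Markov's inequality gives $\pr(\mathcal E_j^c)\leq C\eps_j^{(r-2)/3-r/\nu}$. Since $\nu>3$, the exponent exceeds five for a suitable $r$. The map $z\mapsto D_k^{1/2}$ is a seminorm bounded by $Ct_k^{-1/2}\sum_{l\leq t_k}|z_l|$. By (\ref{beta}), on $\mathcal E_j$ we therefore have
\[
2^{-j}|W_k-\omega_jB(t_I)|+|D_k^{1/2}-\omega_j|\leq C(\rho_j+\beta_j).
\]
If $C_1$ is large, $b_j\leq1/2$ implies $D_k^{1/2}\geq\omega_j/2$, and (\ref{local}) follows by division.
\done

\pf{Theorem \ref{thm1}}
Work in either case. The variable $H_j=1+2^{-j}\sup_{t\leq4^j}|B(t)|$ is independent of $b_j$. Its law does not depend on $j$ and has all moments. On $\mathcal E_j\cap\{b_j\leq1/2\}$, Lemma \ref{couple} gives $|S_k^*-G_k|\leq Cb_jH_j$ for $k\in\Kn$ in window $j$. As $|G_k|\leq2H_j$, it follows that $|\psi(S_k^*)-\psi(G_k)|\leq Cb_jH_j^2$.

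By (\ref{beta}), $E\min(1,b_j)^\nu\leq C\eps_j$. Independence and Markov's inequality yield
\begin{equation}\label{bH}
\pr(b_j>1/2)+\pr(b_jH_j^2>\eta)\leq C\eps_j\eta^{-\nu},\qquad0<\eta\leq1 .
\end{equation}
Summing over $j$ and using (\ref{eps}) proves (\ref{coupling}) for $S^*$. The Borel--Cantelli lemma gives the almost sure convergence.

For part (ii), enlarge and shrink each interval $\mathcal C_k$ by $\eta$ at both ends on the $\psi$-scale. Since $\psi$ is odd, Lemma \ref{anti} for the family $(\pm G_k)$ shows that the two resulting Gaussian probabilities differ by at most $2\eta$. In case (P), $B$ is independent of the data. The supremum in (ii) is therefore at most
\[
2\eta+\tpr\Big\{\sup_{k\in\Kn}|\psi(S_k^\tau)-\psi(G_k)|>\eta\Big\}.
\]
Take expectations and choose $\eta=\Lambda_n^{1/(\nu+1)}$. The same argument without conditioning, in case (O), completes part (iii).
\done

\subsection{The data-dependent boundaries}

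From now on $\nu=4$. Write $\pi_I$ and $\pi^{(j)}$ for the error spent in a cell and in a window. Put
\[
\chi_j=\eps_j^{1/25},\qquad\ell_j=\eps_j^{-1/200},\qquad h_j=\sum_{i\leq j}2^{(i-j)/2}(\pi^{(i)}+\eps_i),
\]
so that $\sum_jh_j\leq C$. The cells of window $j$ with a common value of $\lceil t_I/(4^j\chi_j^3)\rceil$ form a \emph{batch} $J$. There are at most $2\chi_j^{-3}$ batches in the window. Let $I(J)$ be the first cell of $J$, and put $s_J=t_{I(J)}$ and $\pi_J=\sum_{I\in J}\pi_I$.

For a Brownian motion $B$, write $B_I=B(t_I)$. Let $\mathcal O_j$ be the event that, on $[0,4^j]$, we have $|B|\leq2^j\ell_j$, and $|B(t)-B(s)|\leq2^j\chi_j$ whenever $|t-s|\leq4^j\chi_j^3$. For small $c_0$, the reflection principle gives
\[
\pr(\mathcal O_j^c)\leq C\exp(-\ell_j^2/2)+C\chi_j^{-3}\exp(-c/\chi_j)\leq\eps_j^3 .
\]

For the next lemma, regard $b_j\in[\rho_j,1/2]$ as fixed numbers. Call a sequence $d_I\in(-\infty,\infty]$ \emph{admissible} if some probability space carries the following objects.
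\begin{itemize}
\item A Brownian motion and a filtration $(\mathcal F_I)$ such that $B_I$ is $\mathcal F_I$-measurable and the increment over the next cell is independent of $\mathcal F_I$.
\item A stopping time $T$, equal to a cell or to $\infty$, with $\pr(T=I)=\pi_I$.
\item Events $\mathcal E_j'$ of probability at least $1-\eps_j^3$ on which, for every cell $I$ of window $j$,
\begin{equation}\label{adm}
\begin{aligned}
T>I\ &\Longrightarrow\ B_I-b_j(2^j+|B_I|)\leq d_I,\\
T=I\ &\Longrightarrow\ B_I+b_j(2^j+|B_I|)\geq d_I .
\end{aligned}
\end{equation}
\end{itemize}
Call window $j$ \emph{regular} if
\begin{equation}\label{reg}
\sum_{i\leq j}2^{i-j}\ell_ib_i(\pi^{(i)}+\eps_i)\leq\chi_j^5h_j\qquad\mbox{and}\qquad2\ell_jb_j\leq\chi_j .
\end{equation}

The lemma encloses all admissible sequences at once. Its proof starts from a stochastic order comparison of the kind used for the inverse first-passage problem by Klump and Kolb (2023).

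\begin{lemma}\label{bracket}
There are numbers $g_I^-\in\mathbb R$ and $g_J^+\in(-\infty,\infty]$, not depending on $(b_j)$, with the following properties.

(i). Every admissible sequence satisfies $d_I\geq g_I^--b_j(2^j+|g_I^-|)$ for each cell $I$ of window $j$. If the window is regular, it also satisfies $\min_{I\in J}d_I\leq g_J^++5\cdot2^j\chi_j$ for each of its batches.

(ii). $\pr\{B_I\geq g_I^-\mbox{ for some }I,\mbox{ but }B(s_J)<g_J^+\mbox{ for all }J\}\leq C\Lambda_n^{1/25}$.
\end{lemma}

\pf{Lemma \ref{bracket}}
Let $T^0$ be the first cell with $B_I\geq g_I^0$, where the $g_I^0\leq\infty$ are chosen so that $\pr(T^0=I)=\pi_I$. Define
\[
u_I^0(x)=\pr(T^0\geq I,B_I>x),\qquad u_I(x)=\pr(T\geq I,B_I>x).
\]
Both functions are continuous and decrease strictly to zero from the same limit $1-\alpha+\sum_{I'\geq I}\pi_{I'}$ at $-\infty$. Put
\[
a_I(x)=\min\{\pr(T>I,B_I>x),\ \pr(T=I,B_I\leq x)\}.
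\]
The first of these two probabilities minus the second equals $u_I(x)-\pi_I$. Hence
\begin{equation}\label{kill}
\begin{aligned}
\pr(T>I,B_I>x)&=\{u_I(x)-\pi_I\}_++a_I(x),\\
\pr(T^0>I,B_I>x)&=\{u_I^0(x)-\pi_I\}_+ .
\end{aligned}
\end{equation}
The functions $u$ and $u^0$ of the next cell arise from (\ref{kill}) by convolution with the same normal density. They coincide for the first cell. As the positive part is non-decreasing and $1$-Lipschitz, induction gives
\begin{equation}\label{order}
u_I\geq u_I^0,\qquad\Gamma_I:=\int(u_I-u_I^0)\,dx\leq\sum_{I'<I}\int a_{I'}\,dx .
\end{equation}

For the lower bound, define $g_I^-$ by $u_I^0(g_I^-)=\pi_I+\eps_j^2$. By (\ref{kill}) and (\ref{order}), the event $\{T>I,B_I>g_I^-\}$ has probability at least $\eps_j^2>\eps_j^3$. It therefore meets $\mathcal E_j'$. The functions $x\pm b_j(2^j+|x|)$ are increasing, so (\ref{adm}) gives the first assertion of (i).

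For the upper bound, we estimate $\Gamma_I$. If $|x-d_I|>b_j(2^j+|x|)$, then by (\ref{adm}) one of the two events defining $a_I(x)$ is disjoint from $\mathcal E_j'$. In that case $a_I(x)\leq\eps_j^3$. The other $x$ with $|x|\leq2^j\ell_j$ form a set of length at most $4b_j2^j\ell_j$, on which $a_I\leq\pi_I$. For $|x|>2^j\ell_j$ we use $a_I(x)\leq1-\Phi(|x|/2^j)$. Thus
\[
\int a_I\,dx\leq C2^j\ell_j(b_j\pi_I+\eps_j^3).
\]
Window $i$ has at most $2\eps_i^{-2/3}$ cells. For a cell in a regular window $j$, (\ref{reg}) and (\ref{order}) now give
\[
\Gamma_I\leq C\sum_{i\leq j}2^i\ell_ib_i(\pi^{(i)}+\eps_i)\leq C2^j\chi_j^5h_j .
\]

Let $J$ be a batch of this window, and put $y=2^j\chi_j$ and $d=\min_{I\in J}d_I$. On $\mathcal E_j'\cap\mathcal O_j$, the event $T=I\in J$ implies $B_I\geq d-y$, and hence $B(s_J)\geq d-2y$. Monotonicity and (\ref{order}) give $u_I(x)\leq u_I^0(x-y)+\Gamma_I/y$. Therefore
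\[
\pi_J\leq u_{I(J)}(d-2y)+2\eps_j^3\leq u_{I(J)}^0(d-3y)+r_j,\qquad r_j=C_2\chi_j^4h_j,
\]
for a suitable constant $C_2$. In every window, regular or not, define $g_J^+$ by
\[
u_{I(J)}^0(g_J^++2y)=\pi_J-r_j
\]
if $\pi_J>r_j$, and by $g_J^+=\infty$ otherwise. In regular windows we obtain $d\leq g_J^++5y$. This proves (i).

For (ii), we first show that
\begin{equation}\label{batch}
\pr\{T^0\in J,\ B(s_J)\geq g_J^+\}\geq\pi_J-r_j-\eps_j^3 .
\end{equation}
We may assume $g_J^+<\infty$. Put $g=\min_{I\in J}g_I^0$. If $g_J^+\leq g-y$, then on $\mathcal O_j$ the event $T^0\in J$ implies $B(s_J)\geq g_J^+$, and (\ref{batch}) follows. If $g_J^+>g-y$, consider the event $\{T^0\geq I(J),\,B(s_J)>g_J^++2y\}$, which has probability $\pi_J-r_j$. On $\mathcal O_j$ it implies $B_I>g$ for all $I\in J$, and hence $T^0\in J$. This proves (\ref{batch}).

By (\ref{kill}), $\pr(T^0>I,B_I\geq g_I^-)=\eps_j^2$. Splitting the event in (ii) according to whether $T^0$ is infinite, we bound its probability by
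\[
\sum_j\{2\eps_j^{-2/3}\eps_j^2+2\chi_j^{-3}(r_j+\eps_j^3)\}\leq C\sum_j(\eps_j+\chi_jh_j)\leq C\Lambda_n^{1/25}.
\]
\done

\pf{Theorem \ref{thm2}}
Define $\vartheta$ by $\vartheta t_k^{1/2}=\Delta\mathcal I_k^{1/2}$. We begin with parts (i) and (ii). If $\vartheta\neq0$, then $K<\infty$ and $\kappa\leq C\vartheta^2\leq CM^2/t_K$. As $K\leq t_K$, in all cases $\Lambda_n\leq L_n+C/n\leq CL_n$. It thus suffices to prove bounds $C\Lambda_n^{1/30}$, and we may assume $\Lambda_n\leq c_0$. Put $\eta=\Lambda_n^{7/200}$.

First, we verify admissibility of the sequences
\[
d_I^\tau=\min_{k\in I\cap\Kn}t_k^{1/2}c_k^\tau,\qquad d_I^G=\min_{k\in I\cap\Kn}t_k^{1/2}c_k,
\]
with the realized values $b_j$ from Lemma \ref{couple}. Apply that lemma in case (P). By Markov's inequality, (\ref{eps}) and (\ref{bH}), outside a $\mathcal D$-measurable event of probability $C\Lambda_n$ we have $b_j\leq1/2$ and $\pr(\mathcal E_j^c\mid\mathcal D)\leq\eps_j^4$ for all $j$.

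Fix such a realization and work conditionally on $\mathcal D$. Let $\mathcal F_I$ be generated by the permutations, the $U_k$ and the cell increments of the Brownian motion up to $I$. Let $T$ be the cell in which $S^\tau$ first crosses. By (\ref{ctau}), it has the required law. Obtain $\mathcal E_j'$ from $\mathcal E_j$ by removing, for $j=j_0$, the event of a crossing outside $\Kn$. This event has probability at most $4^{-n}\leq n^{-2}\leq\eps_{j_0}^4$. Now (\ref{local}) implies (\ref{adm}), so $d^\tau$ is admissible. The same argument applies to $d^G$, with the natural filtration of a Brownian motion and the bound $|B(t_k)-B_I|\leq2^j\rho_j$.

Second, we approximate the observed statistics. From here on, $B$, $\mathcal E_j$, $\mathcal O_j$, $H_j$, $D_k$ and $\omega_j$ refer to case (O). Put $B^\vartheta(t)=B(t)+\vartheta t$. We have
\[
t_k^{1/2}S_k=t_k^{1/2}S_k^*+\vartheta t_k\omega_\infty D_k^{-1/2}.
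\]
Let $\Omega_0$ be the event on which the conditions of the first step hold and, in every non-empty window, $\mathcal E_j\cap\mathcal O_j$ occurs and
\[
(b_j+|\vartheta|2^j\Lambda_n^{2/3})H_j^2\leq\eta .
\]
The sum of $|\vartheta|2^j$ over non-empty windows is at most $4M$. By (\ref{bH}) and Markov's inequality,
\[
\pr(\Omega_0^c)\leq C\Lambda_n\eta^{-4}+C\Lambda_n^{2/3}\eta^{-1}\leq C\eta .
\]
On $\Omega_0$ we also have $\chi_jH_j\leq2\chi_j\ell_j\leq C\eta$. Let $k\in\Kn$ lie in cell $I$, batch $J$ and window $j$. From (\ref{v}), (\ref{local}) and the definition of $\mathcal O_j$, on $\Omega_0$ and for $t\in\{t_I,s_J\}$,
\begin{equation}\label{obs}
|t_k^{1/2}S_k-B^\vartheta(t)|\leq C2^j\eta/H_j,\qquad|B^\vartheta(t)|\leq C2^jH_j .
\end{equation}
The same holds with $S_k$ replaced by $G_k^\vartheta=B^\vartheta(t_k)/t_k^{1/2}=G_k+\Delta\mathcal I_k^{1/2}$. Let $\varphi^G$ indicate that $G_k^\vartheta\geq c_k$ for some $k$.

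Third, we enclose the rejection events. For a large constant $C_3$, define two deterministic sets of paths:
\begin{align*}
\mathcal R_{\rm out}&=\big\{x:\psi(x(t_I)/t_I^{1/2})\geq\psi(g_I^-/t_I^{1/2})-C_3\eta\mbox{ for some }I\big\},\\
\mathcal R_{\rm in}&=\big\{x:\psi(x(s_J)/s_J^{1/2})\geq\psi(g_J^+/s_J^{1/2})+C_3\eta\mbox{ for some }J\big\}.
\end{align*}
Lemma \ref{bracket}(ii) and two applications of Lemma \ref{anti} give $\pr(B\in\mathcal R_{\rm out}\setminus\mathcal R_{\rm in})\leq C\eta$. If $\vartheta\neq0$, the law of $B^\vartheta$ on $[0,t_K]$ has density $\exp\{\vartheta B(t_K)-\vartheta^2t_K/2\}$ with respect to that of $B$. The $21$st moment of this density is bounded in terms of $M$. H\"older's inequality yields
\begin{equation}\label{gap}
\pr(B^\vartheta\in\mathcal R_{\rm out}\setminus\mathcal R_{\rm in})\leq C\eta^{20/21}=C\Lambda_n^{1/30}.
\end{equation}

Suppose that $\Omega_0$ occurs and $S_k\geq c_k^\tau$ for some $k\in I\cap\Kn$. By Lemma \ref{bracket}(i) and (\ref{obs}),
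\[
g_I^--b_j(2^j+|g_I^-|)\leq d_I^\tau\leq x:=B^\vartheta(t_I)+C2^j\eta/H_j .
\]
As $b_j\leq1/2$, this gives $g_I^-\leq x+2b_j(2^j+|x|)$, and hence $g_I^-\leq B^\vartheta(t_I)+C2^j\eta/H_j$. Divide by $t_I^{1/2}\geq2^{j-1}$. Since $\psi'\leq CH_j$ within a bounded distance of $B^\vartheta(t_I)/t_I^{1/2}$, we conclude that $B^\vartheta\in\mathcal R_{\rm out}$.

Suppose instead that $\Omega_0$ occurs and $S_k\leq c_k^\tau$ for all $k\in\Kn$. For each batch $J$ of a regular window, apply (\ref{obs}) at the stage that attains $\min_{I\in J}d_I^\tau$. Lemma \ref{bracket}(i) gives $B^\vartheta(s_J)\leq g_J^++C2^j\eta/H_j$. So no such batch satisfies the inequality defining $\mathcal R_{\rm in}$.

It remains to consider irregular windows. By (\ref{beta}) and (\ref{eps}),
\[
E(\ell_ib_i)\leq C\ell_i\rho_i\leq C\chi_i^6\leq C2^{(j-i)/2}\chi_j^6,\qquad i\leq j .
\]
By Markov's inequality, each fixed window is irregular with probability at most $C\chi_j\leq C\eta$. On $\{B^\vartheta\in\mathcal R_{\rm in}\}$, the first batch satisfying the defining inequality is a function of $B$. Regularity is a function of $(\beta_j)$, which is independent of $B$. The probability that this batch exists and lies in an irregular window is therefore at most $C\eta$. The last three paragraphs apply equally to the boundary $(c_k)$, for both $S$ and $G^\vartheta$.

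Fourth, we consider the stages outside $\Kn$. With probability at least $2^{-n}$, the permutations leave each of their observations in its original arm, and then $S^\tau$ and $S$ agree on these stages. By (\ref{ctau}) and (\ref{early}), $\varphi^\tau$ rejects there with probability at most $2^n4^{-n}$. For $\varphi^G$, the change of measure above gives the bound $C(4^{-n})^{20/21}$. Both bounds are at most $CL_n$. Under the condition of part (ii), $\varphi$ cannot reject at these stages.

Thus, outside an event of probability $C\eta$, both $\varphi^\tau$ and $\varphi^G$ lie between $\mathbb I\{B^\vartheta\in\mathcal R_{\rm in}\}$ and $\mathbb I\{B^\vartheta\in\mathcal R_{\rm out}\}$, in this order. In part (ii), so does $\varphi$. Now (\ref{gap}) proves (i) and (ii).

For part (iii), constants may depend on $F_1$ and $F_2$, and $\Lambda_n$ need not be small. Use the untrimmed variables of case (P). Clip them to a fixed interval, chosen so that the clipped pooled distribution has variance $v>0$. Clipping does not increase sample variances. In either arm, the sums of the clipped values and of their squares have independent stage increments with variances at most $CN_k$. Their means are those of the pooled distribution. Kolmogorov's inequality, applied up to each time $4^j$ and summed over $j$, shows that $D_k\geq v/2$ for all $k\in\Kn$ with probability at least $1-C/n$.

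The increments of $W_k$ are independent and centred, with variances at most $2N_k$. A second application of Kolmogorov's inequality gives
\[
\pr(S_k^\tau>t_k^{1/4}\mbox{ for some }k\in\Kn)\leq C/n+C\sum_{j\geq j_0}2^{-j}\leq Cn^{-1/2}.
\]
With probability tending to one, the conditional probability of this event is below $\alpha-4^{-n}$. Then (\ref{ctau}) and (\ref{early}) force $c_k^\tau\leq t_k^{1/4}$ for some $k\in\Kn$. On the other hand, $S_k$ depends on the design only through $t_k$, and $S_k/t_k^{1/2}\to\vartheta>0$ almost surely as $t_k\to\infty$. Hence $S_k>t_k^{1/4}$ for all $k\in\Kn$ with probability tending to one, uniformly over designs. This proves (iii).
\done

\subsection{The examples}

\pf{Proposition \ref{prop}}
Let $Q_k$ be the sum of squared deviations of the first $2k$ observations from their common mean. Let $R_k$ be the difference of the two permuted arm totals, divided by $Q_k^{1/2}$. If these observations take at least three distinct values, then
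\[
S_k^\tau=(1-1/k)^{1/2}R_k\{1-R_k^2/(2k)\}^{-1/2}.
\]
The derivative in $R_k$ is at least $2^{-1/2}$, and exchanging the $k$th pair changes $R_k$ by $2|X_k-Y_k|/Q_k^{1/2}$. Given the data and the earlier permutations, we therefore have, with probability at least $1/2$,
\begin{equation}\label{jump}
|S_k^\tau-S_{k-1}^\tau|\geq|X_k-Y_k|/(2Q_k)^{1/2}.
\end{equation}
In contrast, $G_k-G_{k-1}$ is centred normal with variance $O(1/k)$, and so tends to zero almost surely.

For (i), put $P_k=\sum_{l\leq k}(X_l^2+Y_l^2)$. By a theorem of Kesten (1971), independent identically distributed non-negative variables with infinite mean exceed the sum of their predecessors infinitely often, almost surely. Hence $X_k^2+Y_k^2>P_{k-1}$ infinitely often.

Choose $y_0$ larger than the medians of $X_1^2$ and $Y_1^2$. Consider the event that one of $X_k^2,Y_k^2$ exceeds $P_{k-1}/2$ while the other is at most $y_0$. Given the past, its probability is at least a quarter of that of $X_k^2+Y_k^2>P_{k-1}$. By L\'evy's conditional Borel--Cantelli lemma, it too occurs infinitely often. When it occurs for large $k$, the right side of (\ref{jump}) exceeds $1/6$, because $Q_k\leq P_k$ and $P_k\to\infty$. L\'evy's lemma now shows that $|S_k^\tau-S_{k-1}^\tau|>1/6$ infinitely often. This proves (i).

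For (ii), fix $0<x\leq1$ and take $K=n$ even. Let $F_1=F_2$ be symmetric, with mass $1-1/n$ on $\pm1$ and mass $1/n$ on $\pm xn^{1/2}$. Then $\Lambda_n\leq x^3+o(1)$. With probability tending to $\exp(-2)$, the first $n/2$ stages contain both values $\pm1$ and no large value, and the other stages contain exactly one large value. At the stage of that value, $Q_k\leq3n$, so the right side of (\ref{jump}) exceeds $x/3$ for large $n$.

Since $\psi'\geq1$, the probability in (\ref{coupling}) with $\eta=x/7$ has lower limit at least $\exp(-2)/2$ under any coupling. So (\ref{coupling}) would imply $\exp(-2)/2\leq C7^\nu x^{3-\nu}$. For $\nu<3$ this fails as $x\to0$.
\done

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}\small
\item Bobkov, S. G. (2018). Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. \emph{Probab. Theory Related Fields} 170, 229--262.
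\item Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. \emph{Ann. Statist.} 41, 484--507.
\item Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q. (2003). Darling--Erd\H{o}s theorem for self-normalized sums. \emph{Ann. Probab.} 31, 676--692.
\item Dierickx, G. and Einmahl, U. (2018). A general Darling--Erd\H{o}s theorem in Euclidean space. \emph{J. Theoret. Probab.} 31. arXiv:1608.04549.
\item Einmahl, U. (1989). The Darling--Erd\H{o}s theorem for sums of i.i.d.\ random variables. \emph{Probab. Theory Related Fields} 82, 241--257.
\item Janssen, A. (1997). Studentized permutation tests for non-i.i.d.\ hypotheses and the generalized Behrens--Fisher problem. \emph{Statist. Probab. Lett.} 36, 9--21.
\item Jennison, C. and Turnbull, B. W. (1999). \emph{Group Sequential Methods with Applications to Clinical Trials}. Chapman and Hall/CRC.
\item Kesten, H. (1971). Solution to Advanced Problem 5716. \emph{Amer. Math. Monthly} 78.
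\item Klump, A. and Kolb, M. (2023). Uniqueness of the inverse first-passage time problem and the shape of the Shiryaev boundary. \emph{Theory Probab. Appl.} 67.
\item Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. \emph{Biometrika} 70, 659--663.
\item Mathis, C. and Waudby-Smith, I. (2026). Confidence horizons. arXiv:2608.03889.
\item Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187. Springer.
\item Plamadeala, V. and Rosenberger, W. F. (2012). Sequential monitoring with conditional randomization tests. \emph{Ann. Statist.} 40, 30--44.
\item Proschan, M. A., Lan, K. K. G. and Wittes, J. T. (2006). \emph{Statistical Monitoring of Clinical Trials: A Unified Approach}. Springer.
\item Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45, 802--817.
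\item Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.} 52.
\item Xu, L.-H., M\"utze, T., Konietschke, F. and Friede, T. (2024). A studentized permutation test in group sequential designs. arXiv:2404.12483v1.
\end{list}

\end{document}
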